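# Cleaning a Graph Locally: Three Thresholds for Triangle Peeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Several algorithms for dense subgraph discovery begin by *cleaning* the graph: they repeatedly delete any edge $uv$ that lies in fewer than $\varepsilon\max(d_u,d_v)$ triangles. In the `CohortRecovery` algorithm of Basu and Seshadhri, this loop decides which vertices appear in the output, and it is usually the slowest stage. We ask how far a vertex must look to predict the outcome, if we may also keep edges that survive at a smaller threshold $\delta$.

For small fixed $\varepsilon$, the answer changes three times as $\delta$ grows. Let the graph have $n$ vertices and maximum degree $\Delta$. The number of rounds in the LOCAL model is constant for $\delta\le\varepsilon^3/12$. It is $\Theta(\log\Delta)$ for $70\varepsilon^3\le\delta\le\varepsilon^2/12$. It is $\Theta(\log n)$, even at bounded degree, for $10\varepsilon^2\le\delta<\varepsilon/3$. It is $\Theta(n)$ for $\delta\ge(1/3+\eta)\varepsilon$, provided $\varepsilon$ is small in terms of $\eta$. The lower bounds are unconditional and hold for randomized algorithms.

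Our last construction also shows that approximating truss numbers within any fixed factor below 3 is P-hard. So the known parallel $(3+\eta)$-approximation has the best possible constant, unless P = NC.

## 1 Introduction

Triangles are a useful guide to the dense regions of a sparse network. An edge inside a tight group lies in many triangles, while an edge between unrelated vertices lies in few. A line of algorithms exploits this by discarding triangle-poor edges and then growing clusters in what remains [9, 3, 4].

Let $G=(V,E)$ be a simple undirected graph, and let $d_v$ be the degree of $v$ in $G$. The algorithm `CohortRecovery` [4] deletes edges $uv$ that lie in fewer than $\varepsilon\max(d_u,d_v)$ of the remaining triangles, until no such edge is left. The degrees are never updated. Call the surviving edge set $G_\varepsilon$. It contains every $\varepsilon$-triadic cohort, which is the structure that the algorithm seeks. Its vertices are exactly those that appear in some output cluster. In the experiments of [4], computing $G_\varepsilon$ usually takes longer than any other stage.

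Cleaning is hard to localize, because each deletion can trigger others. This matters if we wish to parallelize the loop, stop it early, or answer a query about one vertex. On the other hand, the exact value of $\varepsilon$ is a matter of tuning. So it is reasonable to accept any answer between $G_\varepsilon$ and the larger set $G_\delta$, for some $\delta<\varepsilon$.

This leads to our question: *how much of the triangle threshold must be given up to make cleaning local?*

### 1.1 Our Contributions

For small $\varepsilon$, we answer this question outside three constant-factor windows. The table summarizes Theorem 2.3. Here $\eta>0$ is fixed, and $n$ and $\Delta$ are large in terms of $\varepsilon$.

| Relaxed threshold | Rounds |
|---|---|
| $\delta\le\varepsilon^3/12$ | $O(\log(1/\varepsilon))$ |
| $70\varepsilon^3\le\delta\le\varepsilon^2/12$ | $\Theta(\log\Delta/\log(\varepsilon^2/\delta))$ |
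| $10\varepsilon^2\le\delta\le(1/3-\eta)\varepsilon$ | $\Theta_\eta(\log n/\log(\varepsilon/\delta))$, even if $\Delta\le\varepsilon^{-2}$ |
| $(1/3+\eta)\varepsilon\le\delta\le\varepsilon$, with $\varepsilon\le\varepsilon_0(\eta)$ | $\Theta_{\varepsilon,\eta}(n)$, even at bounded degree |

- *A cubic loss makes cleaning local:* Every edge of $G_\varepsilon$ lies in a subgraph of radius $O(\log(1/\varepsilon))$ that survives on its own at threshold $\varepsilon^3/12$. On graphs of bounded degree, bounded radius suffices already at threshold $\varepsilon^2/12$.
- *Both exponents are optimal:* A single recursive construction gives the lower bounds in the second and third rows. The gap between the two exponents comes from degrees that grow geometrically along a chain of deletions.
- *Stopping early is enough:* In the first three rows, running the original loop synchronously for the stated number of rounds leaves an edge set between $G_\varepsilon$ and $G_\delta$.
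- *The factor 3 is a barrier:* A smaller loss forces linearly many rounds and makes the problem P-hard, when $\varepsilon$ is small enough. The P-hardness also holds for the ordinary truss decomposition. At the value $\varepsilon=0.1$ used in [4], linearly many rounds are needed for every $\delta>0.05$.

### 1.2 Related Work

Gupta, Roughgarden, and Seshadhri [9] used cleaning to decompose triangle-dense graphs. The version with frozen degrees appears in [3, 4]. These papers count the triangles that meet a neighborhood to show that their clusters are dense. Our Lemma 3.3 adapts that two-step count to the *deleted* edges. From [4] we use only the definitions and the pseudocode.

The closest results concern core decompositions. Anderson and Mayr [1] proved that degeneracy can be approximated in NC within any factor above 2, and that any factor below 2 is P-hard. Chan, Sozio, and Sun [6] gave a distributed $(2+\eta)$-approximation of core numbers in logarithmically many rounds, with lower bounds on both the factor and the rounds. Recent work studies cores in the MPC and CONGEST models [11, 5]. Our first two regimes have no analogue for cores, where regular trees defeat any constant-round, constant-factor approximation.

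For trusses, Sarıyüce, Seshadhri, and Pinar [12] studied a local iteration and observed that few rounds give good approximations in practice. Conte et al. [7] gave sequential approximation algorithms. Shi, Dhulipala, and Shun proved that exact vertex peeling by clique counts is P-complete [13], and gave a $(3+\eta)$-approximation of truss numbers with polylogarithmic span [14]. We know of no earlier lower bound matching that factor.

The upper bound in our third row is the standard geometric-decay argument for peeling [2, 6, 14], with weights added. Our round lower bounds use the usual indistinguishability method [10], and the new part is the graphs.

## 2 The problem setup

For an edge $e=uv$, let $w(e)=\max(d_u,d_v)$. Degrees always refer to the input graph. For an edge set $F$, let $w(F)=\sum_{e\in F}w(e)$. A triangle *of* $F$ has all three edges in $F$.

**Definition 2.1.** A set $F\subseteq E$ is *$\varepsilon$-clean* if each $e\in F$ lies in at least $\varepsilon w(e)$ triangles of $F$. A union of $\varepsilon$-clean sets is $\varepsilon$-clean. We write $G_\varepsilon$ for the largest such set, and $V_\varepsilon$ for the set of its endpoints.

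We work in the LOCAL model [10]. Vertices have distinct identifiers and know the bounds $n$ and $\Delta$. After $r$ rounds, the output of a vertex is a function of the adjacency lists and random bits of the vertices within distance $r$.

**Definition 2.2.** Let $0<\delta\le\varepsilon<1$.

- In *$(\varepsilon,\delta)$-cleaning*, the goal is a $\delta$-clean set $F\supseteq G_\varepsilon$. Each vertex outputs its incident edges in $F$.
- In *$(\varepsilon,\delta)$-membership*, each vertex of $V_\varepsilon$ must accept with probability at least $2/3$. Each vertex outside $V_\delta$ must reject with probability at least $2/3$.

A solution to cleaning satisfies $G_\varepsilon\subseteq F\subseteq G_\delta$, so it also solves membership. We prove upper bounds for the harder task and lower bounds for the easier one.

**Theorem 2.3.** *Let $0<\delta\le\varepsilon\le1/6$ and $0<\eta<1/3$. The following upper bounds hold for deterministic $(\varepsilon,\delta)$-cleaning, and the lower bounds hold for randomized $(\varepsilon,\delta)$-membership.*

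1. *If $\delta\le\varepsilon^3/12$, then $O(\log(1/\varepsilon))$ rounds suffice.*
2. *If $\delta\le\varepsilon^2/12$, then $O(1+\log\Delta/\log(\varepsilon^2/\delta))$ rounds suffice. If also $\delta\ge70\varepsilon^3$ and $\Delta\ge\varepsilon^{-6}$, then $\Omega(\log\Delta/\log(\varepsilon^2/\delta))$ rounds are necessary on graphs of maximum degree at most $\Delta$.*
3. *If $\delta\le(1/3-\eta)\varepsilon$, then $O_\eta(1+\log n/\log(\varepsilon/\delta))$ rounds suffice. If also $\delta\ge10\varepsilon^2$ and $n$ is large in terms of $\varepsilon$, then $\Omega(\log n/\log(\varepsilon/\delta))$ rounds are necessary, even when $\Delta\le\varepsilon^{-2}$.*
4. *There is $\varepsilon_0(\eta)>0$ with the following property. Suppose that $\delta>\varepsilon/2$, or that $\delta\ge(1/3+\eta)\varepsilon$ and $\varepsilon\le\varepsilon_0(\eta)$. Then $\Theta(n)$ rounds are necessary and sufficient, even at bounded degree. Here the constants depend on $\varepsilon,\delta,\eta$.*

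The *truss number* $\tau(e)$ is the largest $k$ such that $e$ belongs to a subgraph in which every edge lies in at least $k$ triangles. A $\kappa$-approximation is a number in $[\tau(e),\kappa\tau(e)]$.

**Theorem 2.4.** *The following problems are P-hard under logspace reductions, even on graphs of bounded degree.*

1. *Distinguishing $v\in V_\varepsilon$ from $v\notin V_\delta$, for fixed $\eta>0$, $\varepsilon\le\varepsilon_0(\eta)$ and $(1/3+\eta)\varepsilon\le\delta\le\varepsilon$.*
2. *Computing a $\kappa$-approximation of the truss number of a given edge, for fixed $\kappa<3$.*

We note the limits of these statements. We do not determine the sharp constants in front of $\varepsilon^3$ and $\varepsilon^2$, and we give no lower bound in part 1 of Theorem 2.3. The constant $1/3$ is sharp as $\varepsilon\to0$, but our $\varepsilon_0(\eta)$ is very small. The lower bounds apply to cleaning and to the set of vertices that `CohortRecovery` outputs. They do not exclude other local methods for finding cohorts.

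### 2.1 Preliminaries

An edge $uv$ lies in at most $\min(d_u,d_v)$ triangles. So if it lies in at least $\varepsilon w(uv)$ triangles, then
$$w(uv)\le\min(d_u,d_v)/\varepsilon.\tag{1}$$

**Lemma 2.5.** *Delete edges from a set $J\subseteq E$ one at a time. Suppose each deleted edge $e$ lies in fewer than $\delta w(e)$ triangles of the current set when it is deleted. Then no $\delta$-clean subset of $J$ contains a deleted edge.*

*Proof.* The first deleted edge of a $\delta$-clean subset would still have all of its triangles in that subset, a contradiction. ∎

Hence the cleaning loop, run on $J$ in any order, returns the largest $\delta$-clean subset of $J$.

**Claim 2.6.** *The union of the sets output by `CohortRecovery`$(G,\varepsilon,\gamma)$ is $V_\varepsilon$.*

*Proof.* The algorithm picks a maximal independent set $I$ of the graph $(V_\varepsilon,G_\varepsilon)$. For each $i\in I$, it outputs a subset of $V_\varepsilon$ that contains $i$ and its $G_\varepsilon$-neighbors of degree at most $d_i/\varepsilon^3$. By (1), these are all of its $G_\varepsilon$-neighbors. By maximality, every vertex of $V_\varepsilon$ is in $I$ or has a $G_\varepsilon$-neighbor in $I$. ∎

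## 3 The algorithm

The distance from a vertex to an edge is its distance to the nearer endpoint.

> **Algorithm 1:** `LocalClean`$(G,\delta,r)$
>
> 1. For each edge $e$, let $J_e$ be the set of edges with both endpoints within distance $r$ of $e$.
> 2. Run the cleaning loop on $J_e$ with parameter $\delta$, using the degrees in $G$. Call the result $K_e$.
> 3. Output $\bigcup_e K_e$.

The algorithm takes $O(r+1)$ rounds, and its output is always $\delta$-clean. The issue is whether the output contains $G_\varepsilon$.

We prove a stronger statement about the synchronous loop. Let $F_0=E$. Let $F_{i+1}$ consist of the edges $e\in F_i$ that lie in at least $\varepsilon w(e)$ triangles of $F_i$. By induction, $G_\varepsilon\subseteq F_i$ for all $i$.

**Theorem 3.1.** *Suppose that $r\ge2$ satisfies at least one of*
$$\text{(a) }\Big(\frac{\varepsilon}{3\delta}\Big)^{r}\ge n^3,\qquad \text{(b) }\Big(\frac{\varepsilon^2}{6\delta}\Big)^{\lfloor r/2\rfloor}>\Delta,\qquad \text{(c) }\Big(\frac{\varepsilon^3}{6\delta}\Big)^{\lfloor r/2\rfloor-1}>\frac4{\varepsilon^2}.$$
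*Then $e\in K_e$ for every $e\in F_r$. Hence `LocalClean` solves $(\varepsilon,\delta)$-cleaning, and $G_\varepsilon\subseteq F_r\subseteq G_\delta$.*

The idea is to trace a deletion back to its causes. If a triangle-rich edge is deleted at the low threshold, then many nearby edges were deleted before it. The usual argument shows that their total weight grows geometrically with the distance, which gives (a).

For (b) and (c), we show that deletions must also *concentrate at single vertices*. Every two steps, we find a vertex whose load of deleted edges is larger by a factor $\varepsilon^2/6\delta$. Meanwhile the degree, which limits the load, grows by a factor of at most $1/\varepsilon$. Comparing the two rates gives the exponent 3.

### 3.1 The main analysis

Fix $e_0\in F_r$, and suppose that $e_0$ is deleted in the computation of $K_{e_0}$. *Charge* each triangle of $J_{e_0}$ that loses an edge to its first deleted edge. A deleted edge $e$ is charged fewer than $\delta w(e)$ triangles.

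For $0\le j\le r$, let $D_j$ be the set of deleted edges that belong to $F_{r-j}$ and have both endpoints within distance $j$ of $e_0$. Then $\{e_0\}=D_0\subseteq D_1\subseteq\dots\subseteq D_r$.

**Claim 3.2.** *Let $j<r$ and $e\in D_j$. Then $e$ lies in at least $\varepsilon w(e)$ triangles of $F_{r-j-1}$, and every such triangle is charged to an edge of $D_{j+1}$.*

*Proof.* The count holds because $e\in F_{r-j}$. The vertices of such a triangle are within distance $j+1\le r$ of $e_0$, so it is a triangle of $J_{e_0}$. It loses the edge $e$, so it is charged. Its first deleted edge meets all the conditions for $D_{j+1}$. ∎

For a non-isolated vertex $u$, define the *load*
$$\psi_j(u)=\frac1{d_u}\sum_{e\in D_j,\ u\in e}w(e).$$
At most $\delta d_u\psi_j(u)$ triangles are charged to edges of $D_j$ at $u$.

**Lemma 3.3.** *Let $j\le r-2$. For every non-isolated vertex $u$, there is a non-isolated vertex $x$ with*
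$$d_x\le d_u/\varepsilon\qquad\text{and}\qquad\psi_{j+2}(x)\ge\frac{\varepsilon^2}{6\delta}\,\psi_j(u).$$

*Proof.* Consider the triangles of $F_{r-j-1}$ that contain an edge of $D_j$ at $u$. Each has two edges at $u$, so by Claim 3.2 there are at least $\varepsilon d_u\psi_j(u)/2$ of them. All are charged to $D_{j+1}$.

At most $\delta d_u\psi_{j+1}(u)$ of them are charged to edges at $u$. Each of the others is charged to its edge opposite $u$. These opposite edges are distinct, and form a set $\Lambda\subseteq D_{j+1}$. Thus
$$\varepsilon d_u\psi_j(u)/2\le\delta d_u\psi_{j+1}(u)+|\Lambda|.\tag{2}$$

Let $X$ be the set of endpoints of $\Lambda$. Each $x\in X$ is joined to $u$ by an edge of $F_{r-j-1}\subseteq F_1$. So $|X|\le d_u$, and (1) gives $d_x\le d_u/\varepsilon$. Let $M$ be the maximum of $\psi_{j+2}$ on $X\cup\{u\}$.

Now take a pair $(f,T)$, where $f\in\Lambda$ and $T$ is a triangle on $f$ that is charged to an edge of $D_{j+2}$. That edge shares an endpoint with $f$. Let the pair pay $1/w(f)$ to one shared endpoint. By Claim 3.2, the total payment is at least $\varepsilon|\Lambda|$.

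A vertex $x\in X$ is paid through at most $\delta d_x\psi_{j+2}(x)$ triangles. Each has at most two choices of $f$ at $x$, and each payment is at most $1/d_x$. So $x$ receives at most $2\delta M$, and
$$\varepsilon|\Lambda|\le2\delta d_uM.$$
Substitute this in (2), and use $\psi_{j+1}(u)\le\psi_{j+2}(u)\le M$. We get $\varepsilon^2\psi_j(u)/2\le\varepsilon\delta M+2\delta M\le3\delta M$. A vertex attaining $M$ satisfies the lemma. ∎

### 3.2 Wrapping up

*Proof of Theorem 3.1.* We show that each condition contradicts the deletion of $e_0$.

*Case (a).* A triangle has three edges, so Claim 3.2 gives $\varepsilon w(D_j)\le3\delta w(D_{j+1})$. Hence $(\varepsilon/3\delta)^r\le w(D_r)<n^3$.

*Case (b).* An endpoint $u$ of $e_0$ has $\psi_0(u)\ge1$. Applying Lemma 3.3 $\lfloor r/2\rfloor$ times gives a load above $\Delta$. But every load is at most $\Delta$.

*Case (c).* The condition implies $\delta\le\varepsilon/2$. By Claim 3.2, at least $(\varepsilon-\delta)w(e_0)$ triangles on $e_0$ are charged to edges of $D_1$ other than $e_0$. These edges are distinct and meet $e_0$. So some endpoint $u$ of $e_0$ has at least $\varepsilon d_u/4$ edges in $D_1$, and $\psi_1(u)/d_u\ge\varepsilon/4$.

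Let $t=\lfloor r/2\rfloor-1$. Applying Lemma 3.3 $t$ times gives a vertex $x$ with
$$\frac{\psi_{2t+1}(x)}{d_x}\ge\frac\varepsilon4\Big(\frac{\varepsilon^3}{6\delta}\Big)^t>\frac1\varepsilon.$$
But $2t+1\le r-1$, so $D_{2t+1}\subseteq F_1$. By (1), each of its edges at $x$ has weight at most $d_x/\varepsilon$. Hence $\psi_{2t+1}(x)\le d_x/\varepsilon$, a contradiction. ∎

Conditions (c), (b) and (a) give the upper bounds in parts 1, 2 and 3 of Theorem 2.3. For part 4, every vertex learns its whole component in $n$ rounds.

## 4 The lower bounds

### 4.1 Cascades

We build graphs that survive cleaning, but in which the removal of a distant set starts a chain of deletions that reaches a given vertex.

**Definition 4.1.** An *$(\varepsilon,\theta)$-cascade* is a graph $H$ with a non-isolated *root* $v$, a vertex set $Z$ called the *plug*, and a positive integer *demand* $k_x$ for each vertex $x$. The demand of an edge $xy$ is $k(xy)=\max(k_x,k_y)$. We require the following.

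1. (Low degree) Each vertex $x$ has degree at most $k_x/\varepsilon$.
2. (Support) Each edge $e$ lies in at least $k(e)$ triangles.
3. (Collapse) Some edges of $H-Z$, including all edges at $v$, can be deleted in an order in which each such edge $e$ lies in at most $\theta k(e)$ remaining triangles at its deletion.

The *depth* of the cascade is the distance from $v$ to $Z$.

**Lemma 4.2.** *Consider an $(\varepsilon,\theta)$-cascade of depth $h\ge2$, with demands in $[k_{\min},k_{\max}]$. Suppose $\delta(1-\varepsilon/k_{\min})\ge\theta\varepsilon$. Then $(\varepsilon,\delta)$-membership needs at least $h-1$ rounds on graphs with at most $|V(H)|(1+k_{\max}/\varepsilon)$ vertices and maximum degree at most $k_{\max}/\varepsilon$.*

*Proof.* Form $G^+$ from $H$ by attaching leaves until each vertex $x$ of $H$ has degree $\lfloor k_x/\varepsilon\rfloor$. Form $G^-$ from $H-Z$ in the same way. Add isolated vertices to equalize the sizes. None of this creates triangles.

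In $G^+$, each edge of $H$ has $\varepsilon w(e)\le k(e)$. So $E(H)$ is $\varepsilon$-clean, and $v\in V_\varepsilon$. In $G^-$, each edge of $H-Z$ has
$$\delta w(e)>\delta\,(k(e)/\varepsilon-1)\ge\theta k(e).$$
So the collapse and Lemma 2.5 give $v\notin V_\delta$.

Vertices within distance $h-2$ of $v$ have no neighbor in $Z$. With consistent identifiers, they have the same adjacency lists in both graphs. So after at most $h-2$ rounds, $v$ accepts with the same probability in $G^+$ and $G^-$. ∎

We use one operation to support edges that take no part in the collapse. Let $U$ be a set of vertices with demands at most $k$, each having a neighbor in $U$. To *$k$-anchor* $U$, add a new $k$-clique of vertices with demand $k$, and join it completely to $U$. Every edge inside $U$, and every new edge, then lies in at least $k$ triangles. No other edge gains a triangle. To anchor an edge is to anchor its pair of endpoints.

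### 4.2 The thresholds $\varepsilon^3$ and $\varepsilon^2$

In the next construction, demands grow by a factor $g$ per level. Taking $g=1$ keeps degrees bounded and gives the exponent 2. Taking $g$ of order $1/\varepsilon$ gives the exponent 3.

**Lemma 4.3.** *Let $q$ be an integer with $3\le q\le1/(4\varepsilon)$, let $g$ be a divisor of $q$, and let $\ell\ge0$. There is an $(\varepsilon,1/(qg))$-cascade of depth at least $\ell+2$, with demands at most $qg^{\ell+1}$. If $g=1$, it has $O(q^{2\ell+1})$ vertices.*

*Proof.* Put $k_i=qg^{i+1}$. A *block* of level $i$ is a complete bipartite graph with a left side $A$ and a right side $B$, each of size $k_i$. Its vertices have demand $k_i$. Begin with one block of level 0, and join a root $v$ of demand $k_0$ to all its vertices.

Expand each block $(A,B)$ of level $i<\ell$ as follows. All joins are complete.

1. Split $A$ into pieces $A_1,\dots,A_q$ and $B$ into pieces $B_1,\dots,B_q$, each of size $k_i/q$.
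2. For each pair $(a,b)$, add an independent set $C_{ab}$ of size $k_i$, joined to $A_a$ and $B_b$.
3. For each $b$, split the list $C_{1b},\dots,C_{qb}$ into $q/g$ groups of $g$ sets. The union $A'$ of a group has size $k_{i+1}$. For each group, add an independent set $B'$ of size $k_{i+1}$, joined to $A'$ and $B_b$. Then $(A',B')$ is a block of level $i+1$. Call $B_b$ its *parent piece*.
4. For each $a$, $k_{i+1}$-anchor the set $A_a\cup C_{a1}\cup\dots\cup C_{aq}$. For each $b$, $k_{i+1}$-anchor the union of $B_b$ and the $q/g$ sets $B'$ joined to it.

Finally, $k_\ell$-anchor each block of level $\ell$. These last cliques form the plug $Z$. Regard $\{v\}$ as the parent piece of the first block. Then the parent piece of every level-$i$ block has size $k_i/(qg)$.

*Support.* Each set anchored in step 4 consists only of left vertices or only of right vertices. These sets contain all left–left and right–right edges, so those edges are supported. Each edge at $v$ lies in $k_0$ triangles. The left–right edges gain nothing from step 4, and are of two kinds.

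- A *block edge* joins $x\in A_a$ to $y\in B_b$ at level $i$, and has demand $k_i$. The common neighbors of $x$ and $y$ are exactly the parent piece and the $k_i$ vertices of $C_{ab}$. At level $\ell$, a plug clique takes the place of $C_{ab}$.
- A *middle edge* joins $y\in B_b$ at level $i$ to $z\in C_{ab}\subseteq A'$, and has demand $k_{i+1}$. The common neighbors of $y$ and $z$ are exactly $A_a$ and the $k_{i+1}$ vertices of $B'$.

Both kinds are supported.

*Collapse.* Remove $Z$. For $i=\ell,\dots,0$, delete the block edges of level $i$, and then the middle edges between levels $i-1$ and $i$, if any.

When a block edge is deleted, it has already lost its triangles through $C_{ab}$ or the plug. Only the $k_i/(qg)$ triangles through the parent piece remain. When a middle edge between levels $i$ and $i+1$ is deleted, its triangles through $B'$ have each lost a block edge. Only the $k_i/q=k_{i+1}/(qg)$ triangles through $A_a$ remain. At the end, the edges at $v$ lie in no triangles, and we delete them.

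*Low degree.* A vertex in a level-$i$ block has at most $k_i$ neighbors at the previous level, $k_i$ at its own level, and at most $2qk_i$ at the next. It has at most $k_i+k_{i+1}\le(q+1)k_i$ neighbors in anchors. The total is at most $(3q+3)k_i\le4qk_i\le k_i/\varepsilon$. The root and the anchor vertices have degree at most $q+2$ times their demand.

*Depth and size.* Give the root level $-1$, the anchors of step 4 level $i+1$, and the plug level $\ell+1$. An edge changes the level by at most one, so the depth is at least $\ell+2$. If $g=1$, there are $q^{2i}$ blocks of level $i$. Each expansion adds $O(q^3)$ vertices, and each plug clique has $q$ vertices. ∎

*Proof of the lower bound in Theorem 2.3, part 2.* Let $g=\lceil16\varepsilon^2/\delta\rceil$. Then $3\le g\le17\varepsilon^2/\delta\le1/(4\varepsilon)$. Let $q$ be the largest multiple of $g$ that is at most $1/(4\varepsilon)$, so $q\ge1/(8\varepsilon)$. For $\theta=1/(qg)$, we have $\theta\varepsilon\le8\varepsilon^2/g\le\delta/2$. So Lemma 4.2 applies to the cascade of Lemma 4.3.

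Take $\ell=\lfloor\log(\varepsilon^3\Delta)/\log g\rfloor$. The maximum degree is at most $qg^{\ell+1}/\varepsilon\le g^\ell/\varepsilon^3\le\Delta$. The number of rounds is at least $\ell+1\ge\log\Delta/(2\log g)$, and $\log g=O(\log(\varepsilon^2/\delta))$. ∎

*Proof of the lower bound in Theorem 2.3, part 3.* Let $g=1$ and $q=\lceil2\varepsilon/\delta\rceil$. Then $3\le q\le7\varepsilon/(3\delta)\le1/(4\varepsilon)$, and $\theta\varepsilon=\varepsilon/q\le\delta/2$. By Lemmas 4.2 and 4.3, at least $\ell+1$ rounds are needed on graphs with $O(q^{2\ell}/\varepsilon^3)$ vertices and maximum degree at most $q/\varepsilon\le\varepsilon^{-2}$. For large $n$, we can take $\ell=\Omega(\log n/\log q)$. ∎

### 4.3 The threshold $\varepsilon/3$

A linear lower bound needs a cascade of constant width. We begin with a simple one that has $\theta=1/2$.

*Proof of the lower bound in Theorem 2.3, part 4, for $\delta>\varepsilon/2$.* Fix $s\ge2$ with $\delta(1-\varepsilon/s)\ge\varepsilon/2$. Take independent sets $X_0,\dots,X_N$ of size $s$. Join each $X_i$ completely to $X_{i+1}$ and $X_{i+2}$, and join the root to $X_0\cup X_1$. The root, $X_0$ and $X_1$ have demand $s$, and all other vertices have demand $2s$. Now $2s$-anchor each set $X_i\cup X_{i+2}$. The plug is a $2s$-anchor of $X_{N-1}\cup X_N$.

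Every degree is at most six times the demand. Edges among the root, $X_0$ and $X_1$ lie in at least $s$ triangles. Every other unanchored edge joins some $X_i$ to $X_{i+1}$, and has $2s$ triangles through $X_{i-1}\cup X_{i+2}$.

After removing the plug, delete the edges between $X_i$ and $X_{i+1}$ for $i=N-1,\dots,0$. Each has $s$ remaining triangles if $i\ge1$, and one if $i=0$. Then delete the edges at the root, which have none. This is an $(\varepsilon,1/2)$-cascade of size $O(sN)$ and depth $\Omega(N)$. Apply Lemma 4.2. ∎

In this example, one edge of each triangle is supported by an anchor. To approach $\theta=1/3$, almost every triangle must instead be needed by all three of its edges. We first arrange this with *weighted* triangles.

Fix $L\ge2$ and let $\lambda=2^L+1$. Let $X$ be the graph on $\mathbb Z$ that joins two integers if their difference is in $\{1,2,4,\dots,2^L,\lambda\}$. In a triangle $x<y<z$, call $yz$ the *top edge*. The possible gaps $(z-y,\,y-x)$ are the following, and we assign them weights $\nu$:
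$$\nu(2^i,2^i)=L+i\quad(0\le i<L),\qquad\nu(2^L,1)=L,\qquad\nu(1,2^L)=1.$$
Let $\mu(e)$ be the total weight of the triangles on $e$. Adding up gives the following values.

| Length of $e$ | Weight of triangles with top edge $e$ | $\mu(e)$ |
|---|---|---|
| $1$ | $L+1$ | $3L+1$ |
| $2^i$, with $0<i<L$ | $L+i$ | $3(L+i)-1$ |
| $2^L$ | $L$ | $3L$ |
| $\lambda$ | $0$ | $L+1$ |

In every row, the ratio of the two entries is at most $\theta_L:=1/3+1/(4L)$. The next lemma turns these weights into exact triangle counts. Its proof is in Appendix A.1.

**Lemma 4.4.** *For arbitrarily large integers $k$, there is a graph $Y$ with the following properties. Its vertices are partitioned into independent sets $Y_x$, for $x\in\mathbb Z$, of the same finite size. Every edge lies over an edge of $X$. Moreover:*

1. *If $e$ is an edge of a triangle $T$ of $X$, then each edge over $e$ lies in exactly $k\nu(T)/\mu(e)$ triangles over $T$.*
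2. *If $xy$ is an edge of $X$, then each vertex of $Y_x$ has at least $k$ neighbors in $Y_y$.*

So every edge of $Y$ lies in exactly $k$ triangles, and is the top edge of at most $\theta_Lk$ of them. Given $\eta$, fix $L$ and $k$ so large that
$$\theta:=\theta_L+1/k\le(1/3+\eta)(1-1/k).\tag{3}$$

A *wire* is the subgraph induced by $Y_0\cup\dots\cup Y_N$, with a $k$-anchor on each edge that has an endpoint over $[0,\lambda)$. Its *input edges* are those with an endpoint over $(N-\lambda,N]$. A *site* is a pair $(Y_j,Y_{j+1})$, where $j$ is a multiple of $3\lambda$ and $3\lambda\le j\le N-3\lambda$. No edge joins two different sites, and no input edge meets a site.

**Claim 4.5.** *Every non-input edge of a wire lies in at least $k$ triangles of the wire. The edges with both endpoints over $[\lambda,N]$ can be deleted in an order in which each lies in at most $\theta_Lk$ remaining triangles at its deletion.*

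*Proof.* Anchors support their own edges and the anchored edges. Any other non-input edge has both endpoints over $[\lambda,N-\lambda]$, so it keeps all its $k$ triangles from $Y$.

Delete the stated edges in decreasing order of the upper endpoint's position. Break ties in decreasing order of the lower endpoint's position. None of these edges is anchored. Suppose that one of them, $e$, lies in a triangle whose top edge is $f\ne e$. Then $f$ also has both endpoints over $[\lambda,N]$, and it precedes $e$. So when $e$ is deleted, only triangles with top edge $e$ remain. ∎

*Proof of the lower bound in Theorem 2.3, part 4, for $\delta\ge(1/3+\eta)\varepsilon$.* Take a wire and $k$-anchor each input edge. These new cliques form the plug. Join a root to all vertices of the first site, and let all demands be $k$. Support follows from Claim 4.5 and part 2 of Lemma 4.4.

The root adds at most one triangle to any edge of the wire. So the order of Claim 4.5, followed by the edges at the root, is a collapse with parameter $\theta$.

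All degrees are bounded by a function of $\eta$. So the low degree condition holds for all $\varepsilon\le\varepsilon_0(\eta)$, for a suitable $\varepsilon_0(\eta)>0$. The cascade has size $O_\eta(N)$ and depth $\Omega_\eta(N)$. By (3), Lemma 4.2 applies. ∎

This completes the proof of Theorem 2.3. Wires can also be connected into circuits, which gives Theorem 2.4. The reduction is in Appendix A.2.

## A Appendix

### A.1 Proof of Lemma 4.4

Call the vertices, edges and triangles of $X$ its *faces*. We will choose a positive integer $\rho_\sigma$ for each face $\sigma$. Let $P_\sigma$ be the product of $\rho_{\sigma'}$ over all faces $\sigma'\supseteq\sigma$.

A vertex of $Y_x$ is an assignment of a value in $\{1,\dots,\rho_\sigma\}$ to each face $\sigma$ containing $x$. So $|Y_x|=P_x$. For each edge $xy$ of $X$, join a vertex of $Y_x$ to a vertex of $Y_y$ if they agree on all faces containing $xy$. Then each vertex of $Y_x$ has $P_y/P_{xy}$ neighbors in $Y_y$.

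Take an edge over $xy$ and a triangle $T=xyz$. A common neighbor in $Y_z$ has prescribed values on the faces containing $xz$ or $yz$, and is free elsewhere. The only face prescribed twice is $T$, where the two endpoints agree. So the number of common neighbors in $Y_z$ is
$$\frac{P_z\,P_T}{P_{xz}\,P_{yz}}.\tag{4}$$

We choose the $\rho_\sigma$ for triangles, then for edges, and then for vertices, so that
$$P_T=\frac{M_1\,\nu(T)}{\mu(xy)\mu(xz)\mu(yz)},\qquad P_e=\frac{M_2}{\mu(e)},\qquad P_x=M_3.$$
At stage $i$, these equations determine each new $\rho_\sigma$ as $M_i$ times a positive rational. By translation invariance, only finitely many rationals occur. So all $\rho_\sigma$ are integers if $M_1,M_2,M_3$ are chosen sufficiently divisible, in that order. We may also take $M_2\ge M_1$, and make $k=M_1M_3/M_2^2$ an arbitrarily large integer.

Now (4) equals $k\nu(T)/\mu(xy)$. Also, $P_y/P_{xy}=M_3\mu(xy)/M_2\ge k$. ∎

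### A.2 Proof of Theorem 2.4

Evaluating a circuit of AND and OR gates of fan-in two is P-complete under logspace reductions [8]. Given such a circuit, fix $L,k,\theta$ as in (3). Create one wire for each gate and each circuit input. The number of input edges of a wire does not depend on $N$. So taking $N$ linear in the circuit size gives enough sites for the construction below.

To *feed* an edge $xy$ from a wire, choose an unused site $(A,A')$ of that wire. Join $x$ to $A\cup A'$, join $y$ to $A$, and $k$-anchor each edge between $y$ and $A$. We treat each input edge $xy$ of each wire as follows.

- *Circuit input:* If its value is true, $k$-anchor $xy$. Otherwise do nothing.
- *OR gate:* Feed $xy$ from both predecessor wires.
- *AND gate:* Add $k$ new vertices $z$, each joined to $x$ and $y$. Feed each $xz$ from the first predecessor, and each $yz$ from the second.

Finally, join a vertex $v$ to all vertices of an unused site of the output wire. The resulting graph $H$ has maximum degree bounded in terms of $\eta$, and can be built in logarithmic space.

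Each site is used at most once, different sites are non-adjacent, and fed edges do not meet sites. So, apart from its anchors, a feed creates only two kinds of triangles. These are the triangles $xya$ with $a\in A$, and the triangles $xaa'$ with $aa'$ an edge of the site. In particular, every edge of a site lies in at most one triangle outside its wire.

*Case 1: the circuit is true.* Take the wires whose value is true, the vertices $z$ of true AND gates, and the feeds from true wires to true gates. Include all their anchors, and the edges at $v$.

We check that each edge lies in at least $k$ triangles of this subgraph. For non-input edges of wires, this is Claim 4.5. For edges at $v$, and for edges from $x$ to $A\cup A'$ in a feed, it is part 2 of Lemma 4.4. A fed edge has $|A|\ge k$ triangles. Each input edge of a true wire is anchored, or is fed from a true wire, or has $k$ triangles through the vertices $z$. All remaining edges are anchored or belong to anchors.

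*Case 2: the circuit is false.* Process the false wires in topological order. We show that all edges inside their sites can be deleted, through a sequence in which each deleted edge has at most $\theta k$ remaining triangles.

Consider a false gate whose false predecessors have been processed. In each feed to it from a false predecessor, every edge from $x$ to $A\cup A'$ has at most one triangle left. Delete these edges. For an OR gate, this removes all triangles that feeds supplied to its input edges. For an AND gate, each edge $xz$ or $yz$ fed from a false predecessor now has at most one triangle. Deleting these edges destroys all the triangles $xyz$.

In both cases, the input edges now lie in no triangles outside their wire. The same holds from the start for a false circuit input. Now use the order of Claim 4.5. Each edge has at most $\theta_Lk+1=\theta k$ remaining triangles at its deletion, and all edges inside sites are deleted. After the output wire is processed, the edges at $v$ lie in no triangles, and we delete them.

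*Conclusion.* An edge at $v$ has truss number at least $k$ if the circuit is true. If the circuit is false, the argument of Lemma 2.5 shows that its truss number is at most $\theta k$. Given $\kappa<3$, choose $\eta$ with $\kappa(1/3+\eta)<1$. A $\kappa$-approximation then separates the two cases, which proves part 2.

For part 1, decrease $\varepsilon_0(\eta)$ if necessary so that all degrees in $H$ are at most $k/\varepsilon$. Attach leaves until every vertex of $H$ has degree $\lfloor k/\varepsilon\rfloor$. As in the proof of Lemma 4.2, $v\in V_\varepsilon$ in Case 1, and (3) gives $v\notin V_\delta$ in Case 2. ∎
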